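# ON HOEFFDING'S INEQUALITY FOR RANDOM REGULAR GRAPHS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider $n$ vertices, and regard their $M=\binom n2$ pairs, called *cells*, as a finite population. Let $1\le d\le (n-1)/2$, with $nd$ even, and put $p=d/(n-1)$. We draw two samples of cells, which we identify with their indicator arrays. The sample $G$ contains each cell independently with probability $p$. The sample $A$ is uniform among those in which every vertex occurs in exactly $d$ cells. Thus $G$ is the Erdős–Rényi graph and $A$ the random $d$-regular graph. We set
$$X=A-p\quad\text{and}\quad Y=G-p .$$

For a population without further structure, dependent and independent sampling are compared by the following result (Theorem 4 in [11]).

THEOREM (Hoeffding). *Let $S$ and $Z$ be the sums of two samples of equal size from a finite population, drawn without and with replacement. Then $E\varphi(S)\le E\varphi(Z)$ for all continuous convex $\varphi$.*

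Rosén [16] carried such comparisons over to procedures which are invariant under relabelling of the units, and to some non-symmetric functions of the sample; see also Karlin [12]. The edges of $A$, listed in random order and orientation, form a symmetric sample of vertices in his sense. A function which weights each pair separately is, however, far from symmetric, and those results do not apply to it.

We prove two results. The first (Theorem 1) is that, for all $n$ and $d$ as above and *every* convex function $f$ on $\mathbb R^M$,
$$Ef(X)\le Ef\big((1+Cd^{-1/4})Y\big), \tag{1.1}$$
where $C$ is an absolute constant. The factor cannot be replaced by 1.

The second (Theorem 2) is a converse. Let $\Pi$ be the orthogonal projection onto the arrays whose sum at each vertex is zero, so that $\Pi X=X$. If $d\ge(\log n)^{500}$, then *every* seminorm satisfies
$$E\|X\|=\big(1+O(d^{-1/20})\big)\,E\|\Pi Y\|, \tag{1.2}$$
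uniformly in the seminorm. There is a corresponding statement for convex Lipschitz functions. In this range, therefore, fixing the degrees has the same leading effect on all norms as a linear projection of independent variables.

The best known general comparison of $A$ with $G$ is the sandwich conjectured by Kim and Vu [13] and proved by Behague, Il'kovič and Montgomery [2]. For $d\gg\log n$ it places $A$, with high probability, between Erdős–Rényi graphs of densities $(1\pm o(1))p$. It thus leaves $o(d)$ edges per vertex undetermined, whereas eigenvalues and the fluctuations of cuts are of order $\sqrt d$ per vertex. Such quantities have been treated one at a time. Tail bounds for linear statistics, with a loss of constant factors, are given in [6], [18] and, for bipartite graphs, [21]. For the sharp second eigenvalue see [1], [10], [17], and for extremal cuts see [7]. Tropp [19] applies a comparison theorem for extreme eigenvalues to the permutation model. Relations (1.1) and (1.2) transfer leading constants on the scale $\sqrt d$ for all convex functions, respectively all norms, at once.

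We use the symmetry of $A$ two vertices at a time. Redistributing the neighbours of two vertices, a *trade*, preserves the law of $A$; this operation occurs in [20], [4], [5]. Independent interchanges of cells preserve the law of $G$. The main point is that the two dynamics can be coupled so that a conditional expectation is an exact scalar multiple of the centred array. For small $d$ we expose the edges one by one instead, as in [13].

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line.

**2. About convex domination.** An array given on a set of cells is extended by zero.

DEFINITION 1. For a bounded random array $Z$, let $[Z]$ be the least $a\ge0$ such that $Ef(Z)\le Ef(aY)$ for all convex $f\ge 0$ with $f(0)=0$.

If $EZ=0$, the inequality then holds for all convex $f$, as we may subtract a supporting affine function at $0$. If $Z$ is supported on a fixed set of cells, $Y$ may be replaced by its restriction to that set.

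LEMMA 2.1. (a) $[Z+Z']\le[Z]+[Z']$ *and* $[E(Z\mid\mathcal F)]\le[Z]$.

(b) *If $|Z_e|\le\delta p$ for all $e$, then $[Z]\le C\delta\sqrt{nd}$. In particular, $|Z_e|\le\delta$ gives $[Z]\le C\delta n^2$.*

PROOF. Part (a) follows from convexity. For (b), let $G'$ be an independent copy of $G$ and $\chi_e=|G_e-G'_e|$. Symmetrization and the inequalities of Khintchine, Cauchy–Schwarz and Jensen give
$$E|\langle a,Y\rangle|\ge cE\Big(\sum a_e^2\chi_e\Big)^{1/2}\ge c\sum_e|a_e|\,E\frac{\chi_e}{(\sum\chi_{e'})^{1/2}}\ge \frac{cp}{\sqrt{nd}}\sum|a_e| .$$
The compact convex set $\{E(wY):0\le w\le1\}$ has support function $\frac12E|\langle a,Y\rangle|$. Hence every value $z$ of $Z$ can be written $E(w\gamma Y)$ with $\gamma=C\delta\sqrt{nd}$. Then $f(z)\le E\,wf(\gamma Y)\le Ef(\gamma Y)$. ∎

The next lemma shows that a slight contraction absorbs a small change of measure.

LEMMA 2.2. (*Stability principle*). *Let $\nu$ be the law of $G$ on some set of cells, and let $H$ have density $h$ with respect to $\nu$. Let $0<\epsilon\le\frac12$ and $q\ge C\epsilon^{-1}\log n$. If*
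$$\|(h-1)^+\|_{L^q(\nu)}\le\epsilon(\epsilon p/8)^2,$$
*then $[H-p]\le(1-\epsilon)^{-1}$.*

PROOF. For $f$ as in Definition 1, put $F(x)=f(x-p)$ and $F_\epsilon(x)=f((1-\epsilon)(x-p))$. Then $F_\epsilon\le(1-\epsilon)F$. Obtain $x'$ from $x$ by resampling each coordinate from $\nu$ with probability $\epsilon$, and let $T$ be the corresponding Markov operator.

A subgradient $a$ of $f$ at $(1-\epsilon)(x-p)$ gives $F(x')\ge F_\epsilon(x)+U$, where $U=\langle a,x'-Ex'\rangle$. The coordinates of $x'$ are independent indicators of variance at least $\epsilon p/2$, so $EU^4\le 2(\epsilon p)^{-1}(EU^2)^2$. For centred $U\not\equiv0$, Hölder's inequality yields $P(U\ge0)\ge (EU^2)^2/(4EU^4)$. Thus $P(U\geq0)\ge\epsilon p/8$, and
$$\sqrt{F_\epsilon}\le (8/\epsilon p)\,T\sqrt F .$$

We now use hypercontractivity on the biased cube ([8], Theorems 3.5 and A.2 and Lemma 3.2). It states that $\|T\phi\|_r\le\|\phi\|_2$ when $r-1\le(1-\epsilon)^{-4\rho}$, where $\rho\ge c/\log(1/p)\ge c/\log n$. We may take $r=2q'$, with $q'=q/(q-1)$, and obtain $\|F_\epsilon\|_{q'}\le(8/\epsilon p)^2\|F\|_1$. Consequently
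$$EF_\epsilon(H)\le\|F_\epsilon\|_1+\|(h-1)^+\|_q\|F_\epsilon\|_{q'}\le\|F\|_1 . \qquad ∎$$

**3. Shuffles and trades.** In Sections 3 and 4 we assume that $n$ exceeds a large absolute constant and that $d\ge(\log n)^{500}$. We put
$$\epsilon=d^{-1/4},\qquad \theta=d^{-1/8},\qquad m=\lceil d^{2/3}\rceil,\qquad R=\lceil\log^3n\rceil .$$

DEFINITION 2. A *region* is a set of cells $L\times W$, where $L$ and $W$ are disjoint vertex sets, $k=\#L$ is even, $k\ge\epsilon n/2$ and $\#W\ge\theta n$. Its *lines* are the sets $L\times\{w\}$. For an array $B$ with line sums $s_w$, we write $B^\circ_{uw}=B_{uw}-s_w/k$ on the region. The array is *good* on the region if $|s_w-pk|\le\epsilon pk$ for all $w\in W$.

In a good array $\min(s_w,k-s_w)\ge pk/2$.

To *resize* a subset $S$ of an $l$-set from size $s$ to size $s'$ is to add or remove uniformly chosen elements. The following lemma is checked by inspection.

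LEMMA 3.1. *For $0<s<l$, the resized set $S'$ satisfies*
$$E1_{S'}=\frac{s'}l+\kappa\Big(1_S-\frac sl\Big),\qquad \kappa=\min\Big(\frac{s'}s,\frac{l-s'}{l-s}\Big)\ge1-\frac{|s-s'|}{\min(s,l-s)} .$$
*If $S$ is uniform of size $s$, then $S'$ is uniform of size $s'$.*

For $s\in\{0,l\}$ we put $\kappa=1$. If $s'$ is an independent binomial variable, resizing turns a uniform $S$ into a set with independent indicators. The coefficient $E\kappa$ can then be lowered to any smaller non-negative value, by replacing $S'$ with an independent copy with suitable probability.

Let $\tau$ be a perfect matching of $L$. A *shuffle along* $\tau$ is the random permutation $\Sigma$ of cells which interchanges $uw$ and $vw$ with probability $\frac12$, independently for $uv\in\tau$ and $w\in W$. Its mean, as a linear operator, is denoted by $Q$.

LEMMA 3.2. *With probability at least $1-n^{-20}$, a sequence of $R$ independent uniform matchings has the following property, and is then called mixing. After independent shuffles along these matchings, any $0$–$1$ array has density between $1-n^{-20}$ and $1+n^{-20}$ with respect to independent uniform lines with the original sums.*

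PROOF. We use the decomposition employed in [9]. The functions on $s$-subsets of $L$ form a sum of distinct irreducible representations $V_i$, $0\le i\le\min(s,k-s)$, of the symmetric group, with $\dim V_i=\binom ki\frac{k-2i+1}{k-i+1}$.

A shuffle of one line acts as an orthogonal projection $P_\tau$. Its average over $\tau$ is a scalar $\lambda_i$ on $V_i$. Comparing traces, $\lambda_i\dim V_i$ is at most the number $o_i$ of orbits of $i$-subsets under interchanges in $\tau$. We have
$$o_i=[z^i](1+z+z^2)^{k/2}=\sum_{\#S=i}2^{-\#\{\text{pairs split by }S\}} .$$

For $1\le i\le30\log k$, all but a fraction $i/(k-1)$ of the sets $S$ split some pair. Hence $\lambda_i\le2/3$. For larger $i$, take $z=i/(k-i)$. Since $z^{-i}(1+z)^k\le(k+1)\binom ki$ and $z/(1+z)^2\ge i/2k$, we get $\lambda_i\le k(k+1)e^{-i/4}$. In both cases $\lambda_i\le\exp(-i/(100\log k))$.

Let $P$ be the product of the $R$ projections. Its squared Hilbert–Schmidt norm on $V_i$ has expectation $\lambda_i^R\dim V_i$. By transitivity, the component of a point mass in $V_i$ has squared length $\dim V_i/\binom ks$. Therefore, for all $s$ and all $s$-sets $S,S'$,
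$$\Big|\binom ksP(S,S')-1\Big|\le\sum_{1\le i\le k/2}\dim V_i\,\|P|_{V_i}\| .$$
The right side has expectation at most $\sum k^{3i/2}\lambda_i^{R/2}\le n^{-50}$. Apply Markov's inequality, and multiply over the lines, which are shuffled independently. ∎

For the rest of this section and the next, fix a region and condition on the graph induced by $A$ outside $L$. Then $A$ is uniform on a set $\Omega$ of regular graphs, all with the same line sums. *We assume that they are good.*

For $u,v\in L$ let
$$D_{uv}=\{w\ne u,v: A_{uw}\ne A_{vw}\}.$$
Exactly half of this set is adjacent to $u$. A *trade* gives $u$ a uniformly chosen half of $D_{uv}$, and $v$ the other half. It preserves the uniform law on $\Omega$. The pair $uv$ is called *close* if $\#(D_{uv}\cap W)<m$.

LEMMA 3.3. *A given matching of $L$ has at least $l$ close pairs with probability at most $e^{-l\sqrt d}$, $l\ge1$.*

PROOF. Fix $j\le\theta k/100$ of the pairs, order each of them, and let $\Gamma$ be the sum of $\#(D_{uv}\cap W)$ over these pairs.

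A *switch* consists of the following choices:

- one of the $j$ pairs, $(u,v)$, and a vertex $x\in L$ belonging to none of them;
- two elements $w,w'\in D_{ux}\setminus(D_{uv}\cap W)$ with $w\in W$ and $A_{uw}\ne A_{uw'}$.

We interchange the entries of $u$ and $x$ at both $w$ and $w'$. The new graph is in $\Omega$, and $\Gamma$ has increased by 1 or 2.

Suppose that $\Gamma\le3jm$. At least $j/2$ pairs then have $\#(D_{uv}\cap W)\le6m$. For such a pair let $y_x=\#(W\cap D_{ux}\setminus D_{uv})\le2d$. Goodness gives
$$\sum_{x\in L}y_x\ge(\theta n-6m)pk/2\ge\theta kd/3,$$
so the sum over the permitted $x$ is at least $\theta kd/4$. Each half of $D_{ux}$ has at least $y_x/2$ elements. Hence $x$ allows at least $y_x(y_x/2-6m)$ switches. By Cauchy–Schwarz there are at least $j\theta^2kd^2/80$ switches in all.

Conversely, a graph arises from at most $(3jm+2)\cdot k\cdot2d$ such switches. The ratio of these counts is $O(d^{-1/12})$. Thus $P(\Gamma\le t)\le e^{-1}P(\Gamma\le t+2)$ for $t\le3jm$, and $P(\Gamma\le jm)\le e^{-jm}$.

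For $l\le k/2$ take $j=\lceil\theta l/100\rceil$. The probability in the lemma is at most $k^je^{-jm}\le e^{-l\theta m/200}\le e^{-l\sqrt d}$. ∎

**4. On a single region.** We continue to assume that $A$ is uniform on $\Omega$, with good line sums.

LEMMA 4.1. $[A^\circ]\le1+C\epsilon$.

PROOF. *Step 1: coupling trades with shuffles.* Put $\alpha=1-m^{-1/2}$. Let $A_0$ be uniform on $\Omega$, and let $\tau_1,\dots,\tau_R$ be independent uniform matchings. In round $t$ we trade the pairs of $\tau_t$ one after another, and call the result $A_t$.

Consider the trade of $uv$, and write $D=D_{uv}$. Let $S_0$ be the old and $S$ the new set of neighbours of $u$ in $D$. Along with $S$ we draw a set $S'\subset D$ such that
$$E(1_{S'}\mid S)=\tfrac12+\alpha(1_S-\tfrac12). \tag{4.1}$$
If the pair is not close, then $\#D\ge m$, and Lemma 3.1 allows us to make $S'$ uniform among all subsets of $D$. If the pair is close, we take $S'=S$ with probability $(1+\alpha)/2$, and $S'=D\setminus S$ otherwise.

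We record a permutation $\Sigma_t$ of the region as follows. For $w\in W\cap D$, it interchanges $uw$ and $vw$ exactly when $w\in S_0\triangle S'$. For $w\in W\setminus D$, a fair coin decides.

The entries of $u$ and $v$ in the region are not changed by the other trades of the round. Hence (4.1) gives, on the region,
$$E(\Sigma_tA_{t-1}\mid A_t,\tau_t)=\big(Q_t+\alpha(I-Q_t)\big)A_t .$$
Each $A_t$ is uniform on $\Omega$ and independent of the matchings. Averaging over $\tau_t$, we obtain
$$E(\Sigma_tA_{t-1}^\circ\mid A_t)=\beta A_t^\circ,\qquad \beta=1-\frac{(1-\alpha)k}{2(k-1)}\ge\alpha .$$
Later rounds depend on the past only through $A_t$. For $B=\Sigma_R\cdots\Sigma_1A_0$ it follows by induction that
$$E(B^\circ\mid A_R)=\beta^RA_R^\circ,\qquad\beta^R\ge1-\epsilon. \tag{4.2}$$

*Step 2: freeing the line sums.* Resize the lines of $B$ to independent binomial $(k,p)$ sizes. By goodness and Lemma 3.1, this can be done so that the result $H$ has conditional mean $p+(1-4\epsilon)B^\circ$. If the matchings are not mixing, let $H$ instead be an independent copy of $G$ on the region. Since the matchings are independent of $A_R$, (4.2) gives
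$$E(H-p\mid A_R)=(1-4\epsilon)\beta^RA_R^\circ+Z,\qquad|Z_e|\le n^{-20}. \tag{4.3}$$

*Step 3: the law of $H$.* Let $P$ be the law of the whole construction, and let $K$ be the total number of trades of close pairs. Define a second law $P^0$ by changing only these trades. Under $P^0$ the set $S'$ is uniform among all subsets of $D$. Given $S'$, the half $S$ has the same conditional law as before if $\#S'=\#D/2$, and is arbitrary otherwise.

At least a fraction $1/n$ of the subsets of $D$ are halves. Hence $\Lambda=dP/dP^0\le n^K$, with $\Lambda=1$ when $K=0$. Under $P^0$, given $A_0$ and the matchings, the $\Sigma_t$ are independent shuffles. By Lemma 3.2, $H$ then has a density $h^0\le1+n^{-20}$ with respect to the law $\nu$ of $G$ on the region. Its density under $P$ satisfies
$$h\le h^0+h^0E^0(\Lambda1_{K\ge1}\mid H).$$

Closeness of a pair does not change during its round. Lemma 3.3 therefore gives $P(K\ge l)\le Re^{-l\sqrt d/R}$. With $q=d^{1/3}$ we obtain
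$$\|h^0E^0(\Lambda1_{K\ge1}\mid H)\|_{L^q(\nu)}^q\le2^qE^0(\Lambda^q1_{K\ge1})\le2^qE(n^{qK}1_{K\ge1})\le2^qn^{-10q}.$$
Thus $\|(h-1)^+\|_q\le3n^{-10}$, and the stability principle yields $[H-p]\le(1-\epsilon)^{-1}$. The lemma follows from (4.3) and Lemma 2.1. ∎

**5. The inequality of Hoeffding's type.** For small degrees we need a switching estimate of the kind introduced by McKay [15].

LEMMA 5.1. *Let $F$ be a subgraph of a $d$-regular graph on our vertices. Put $r_u=d-\deg_Fu$, and suppose that $r=\sum r_u\ge12d^2$. For $e=uv\notin F$, the probability $\pi_e=P(e\in A\mid F\subset A)$ satisfies*
$$\Big(1-\frac{Cd^2}r\Big)\frac{r_ur_v}r\le\pi_e\le\frac{r_ur_v}{r-4d^2}.$$

PROOF. Call the edges of $A\setminus F$ hidden. If $uv$ is hidden, choose a hidden ordered edge $(x,y)$, with $x$ neither equal nor adjacent to $u$, and $y$ neither equal nor adjacent to $v$. Replace $uv,xy$ by $ux,vy$. There are between $r-4d^2$ and $r$ choices.

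To reverse this in a graph without $uv$, we choose hidden edges $ux$ and $vy$. All $r_ur_v$ choices are valid, except those in which $y$ is equal or adjacent to $x$. This proves the upper bound whenever $r>4d^2$.

To count the exceptions, condition first on $ux$ being hidden, and then on all edges at $x$. The upper bound shows that their expected number is at most $r_ur_vd(d+1)/(r-6d^2)$. Hence $\pi_er\ge(1-\pi_e-4d^2/r)r_ur_v$, and the lower bound follows. ∎

THEOREM 1. *For $1\le d\le(n-1)/2$ with $nd$ even, and every convex $f:\mathbb R^M\to\mathbb R$,*
$$Ef(X)\le Ef\big((1+Cd^{-1/4})Y\big).$$

REMARKS. (1) By Strassen's theorem, $A$ and $G$ can thus be coupled so that $E(Y\mid A)=X/(1+Cd^{-1/4})$.

(2) The factor must be at least $1+cd^{-1/2}$. Indeed, let $f(z)$ be the maximum of $\langle z,B\rangle$ over $d$-regular graphs $B$. Then $f(X)=(1-p)nd/2$. On the other hand, $\langle G,B\rangle\le\frac12\sum_u\min(d,\deg_Gu)$ gives $Ef(Y)\le(1-p)nd/2-cn\sqrt d$.

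PROOF. We must bound $[X]$. Lemma 2.1(b) covers bounded $n$, so we assume that $n$ is large.

*Case 1: $d\ge n^{1/5}$.* The following construction will be used with $\eta=\epsilon$ here and with a larger $\eta$ in Section 6. Order the vertices at random, and put $k=4\lfloor\eta n/4\rfloor$. Let $L_1,L_2,\dots$ be the consecutive blocks of $k$ vertices, and let $W_i$ consist of the vertices after $L_i$. Retain the indices $i=1,\dots,b$ for which $\#W_i\ge\sqrt\eta\,n$. The regions $L_i\times W_i$ are disjoint and cover a fraction $\rho\ge1-C\eta$ of the cells.

Let $Z_i$ be the array $A^\circ$ for region $i$, and let $\chi_i$ indicate that $A$ is good there. Given $A$, the line sums are hypergeometric with mean $pk$. By Hoeffding's theorem they obey the binomial tail bounds. Hence, for every value of $A$, all the $\chi_i$ equal 1 except with probability at most $n^{-20}$.

Fix the ordering. The graph outside $L_i$ determines $\chi_i$ and all $\chi_jZ_j$ with $j>i$. Given this graph, $Z_i$ is centred, by symmetry. In the expectation of any convex function of $\sum\chi_iZ_i$, Lemma 4.1 therefore lets us replace the terms, in the order $i=1,2,\dots$, by independent restrictions of $(1+C\epsilon)Y$. This gives
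$$\Big[\sum\chi_iZ_i\Big]\le1+C\epsilon .$$

Now average over the ordering. Given $u\in L_i$ and $w\in W_i$, the line sum $s_w$ has mean $A_{uw}+(k-1)(d-A_{uw})/(n-2)$. Therefore
$$E\Big(\sum Z_i\Bigm|A\Big)=\rho\,\frac{k-1}k\,\frac{n-1}{n-2}\,X .$$
Inserting the $\chi_i$ changes each entry by at most $n^{-20}$. Lemma 2.1 now gives $[X]\le1+C\epsilon$.

*Case 2: $d<n^{1/5}$.* Expose each edge $e$ of $A$ at an independent uniform time $t_e\in[0,1]$. Let $F$ be the graph exposed before time $t$, and use the notation of Lemma 5.1. Given the past, $A$ is uniform among the regular graphs containing $F$. Thus a cell $e=uv\notin F$ is exposed at rate $\pi_e/(1-t)$.

While $r\ge n\sqrt d/2$, *accept* an exposed edge with probability
$$a_e(t)=\min(1,p/\lambda_e),\qquad\lambda_e=\frac{r_ur_v}{(1-t)(r-4d^2)} .$$
Afterwards put $a_e=0$. By Lemma 5.1, acceptances of $e$ occur at a rate $\mu_e(t)\le p$, and
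$$\mu_e(t)=\min(p,\lambda_e)\,1\{e\notin F,\ r\ge n\sqrt d/2\}+O(\delta p),\qquad\delta=d^{3/2}/n. \tag{5.1}$$

Put $p'=-\log(1-p)$. Given the exposure process, add further points at each cell $e$ by independent Poisson processes of rates $p'-\mu_e(t)$. The combined processes have constant intensity $p'$ and no common jumps. By Watanabe's theorem ([3], Chapter II), they are independent Poisson processes. The cells which receive a point therefore form a copy of $G$, and
$$P(G_e=0\mid A,\text{ times})=\big(1-A_ea_e(t_e)\big)\exp\Big(-p'+\int_0^1\mu_e\,dt\Big).$$

By (5.1) this is, up to $O(\delta p)$, a functional of the process $(r_u,r_v,r,1_{e\in F})$. The law of that process given $A$ depends only on $A_e$. Hence $E(G_e\mid A)=g_0+gA_e+O(\delta p)$, with constants $g_0\le p$ and $g_0+g\ge\bar a=E(a_e(t_e)\mid A_e=1)$. Subtracting the mean, we get
$$E(Y_e\mid A)=gX_e+O(\delta p),\qquad g\ge\bar a-p. \tag{5.2}$$

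It remains to estimate $\bar a$. Given $t_e=1-s$, the variables $r_u-1$ and $r_v-1$ are independent binomial $(d-1,s)$, and $r/2-1$ is binomial $(nd/2-1,s)$. Suppose that $s\ge\frac34d^{-1/2}$. By Chebyshev's inequality, $r-4d^2\ge(1-2n^{-1/4})nds$ except with probability $O(n^{-1/2})$. Consequently
$$E(a_e\mid s)\ge\big(E\min(1,sd/r_u)\big)^2-Cn^{-1/4}\ge\max\big(s^2,\,1-C(sd)^{-1/2}\big)-Cn^{-1/4}.$$
Here we used $r_u\le d$ and $E(r_u-sd)^+\le1+\sqrt{sd}$. Integration over $s$ gives $g\ge\max(\frac16,1-Cd^{-1/2})$.

Finally, $\delta\sqrt{nd}\le d^{-1/2}$. From (5.2) and Lemma 2.1 we obtain $[X]\le1+Cd^{-1/2}$. ∎

**6. The reverse inequality.**

THEOREM 2. *Let $(\log n)^{500}\le d\le(n-1)/2$, with $nd$ even. Let $\|\cdot\|$ be a seminorm on $\mathbb R^M$, and let $f$ be convex with $|f(z)-f(z')|\le\|z-z'\|$. Then*
$$|Ef(X)-Ef(\Pi Y)|\le Cd^{-1/20}E\|\Pi Y\| .$$

REMARKS. (1) The choice $f=\|\cdot\|$ gives (1.2).

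(2) Some growth of $d$ with $n$ is necessary. For constant $d$ the operator norm of $X$ is bounded. That of $\Pi Y$ is not, because $G$ has vertices of large degree.

PROOF. We compose both $f$ and the seminorm with $\Pi$, and put $N=E\|Y\|$. Theorem 1 gives $Ef(X)\le Ef(Y)+C\epsilon N$, and it also settles the case of bounded $n$. We prove the lower bound for large $n$.

Take the regions of Section 5 with $\eta=d^{-1/20}$, so that $b\le2/\eta$. Fix the ordering, and fix a mixing sequence of matchings for each region. Let $\Pi_i$ be the orthogonal projection onto the arrays on region $i$ with zero row and line sums. Restriction to a set of cells does not increase $E\|Y\|$, and row and line means are averages of permutations of cells. Hence $E\|\Pi_iY\|\le4N$.

By Lemma 2.1(b), an array with entries $O(1)$ has seminorm $O(n^2N)$. Events of probability $O(n^{-10})$ are therefore negligible below. Tail bounds for the degrees of $A$ into a fixed vertex set follow, by symmetry, from the hypergeometric bounds used in Section 5.

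Put $J=X-\sum\Pi_iX$, and let $\Theta_i$ be the product of the $R$ independent shuffles in region $i$. We first show that
$$Ef(X)\ge Ef\Big(J+\sum\Pi_i\Theta_iX\Big)-C\eta N. \tag{6.1}$$

*Step 1: inserting one shuffle.* We insert the $bR$ shuffles one at a time, each acting on $X$ before those already present in its region. Consider the insertion of $\Sigma$, along $\tau$, in the region $L\times W$ with index $i$. Let $\Theta$ be the product already present there, and define the seminorm
$$\|z\|_*=E_\Theta\|\Pi_i\Theta z\| .$$
Then $E\|Y\|_*\le4N$.

Let $\mathcal F$ record the cells outside the region, its row sums, and the sums $A_{uw}+A_{vw}$ for $uv\in\tau$, $w\in W$. It determines $J$ and the other regions. For each ordered pair $(u,v)$ of $\tau$, write $D=D_{uv}\cap W$, and let $S$ be the set of neighbours of $u$ in $D$. Given $\mathcal F$, the sets $S$ are independent and uniform with known sizes. In $\Sigma A$ they are replaced by independent sets $S'$, uniform among all subsets of $D$.

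We couple the two arrays by obtaining each $S$ from $S'$ by resizing. Let $\Delta=\Sigma A-E(A\mid\mathcal F,\Sigma A)$. By Jensen's inequality, the insertion increases the expectation of $f$ by at most $E\|\Delta\|_*$. By Lemma 3.1, row $u$ of $\Delta$ is
$$(1-\kappa)\big(1_{S'}-\tfrac121_D\big)+\Big\{\Big(\frac12-\frac{\#S}{\#D}\Big)-\kappa\Big(\frac12-\frac{\#S'}{\#D}\Big)\Big\}1_D , \tag{6.2}$$
and row $v$ is its negative.

Outside a negligible event, $\#D\ge m$ by Lemma 3.3, and both $\#S$ and $\#S'$ lie within $\sqrt d\log n$ of $\#D/2$. The two coefficients in (6.2) are then at most $\delta=Cd^{-1/6}\log n$ in absolute value.

Interchanging the names $u$ and $v$ preserves the joint law and changes the sign of (6.2) for that pair alone. We may therefore insert independent random signs $\sigma_{uv}$. Write
$$U(y)=\sum_{(u,v)\in\tau}\sigma_{uv}\sum_{w\in W}y_{uv,w}(\mathbf e_{uw}-\mathbf e_{vw}),$$
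where the $\mathbf e$'s are coordinate vectors. The contraction principle for random signs gives, up to a negligible term,
$$E\|\Delta\|_*\le\delta E\|U(1_{S'}-\tfrac121_D)\|_*+\delta E\|U(1_D)\|_* . \tag{6.3}$$

*Step 2: bounding the errors.* For fixed multipliers $c_{uv,w}$ of absolute value at most 1,
$$E\|U(c_{uv,w}Y_{uw})\|_*\le CN, \tag{6.4}$$
and likewise with $Y_{vw}$. This holds because the law of $Y$ is invariant under permutations of cells, while multipliers in $[0,1]$ do not increase an expected seminorm. By Theorem 1, (6.4) also holds with $X$ or $\Sigma X$ in place of $Y$.

Since $1_{S'}-\frac121_D$ is half the difference of rows $u$ and $v$ of $\Sigma X$, the first expectation in (6.3) is at most $CN$. For the second we use
$$1_D(w)=2p(1-p)+(1-2p)(X_{uw}+X_{vw})-2X_{uw}X_{vw}. \tag{6.5}$$
The linear term is covered by (6.4).

For the product term, let $L'$ and $L''$ consist of the first and second members of the pairs. Write $X_{uw}=A'_{uw}+z'_w$ and $X_{vw}=A''_{vw}+z''_w$, where $A'$ and $A''$ are the arrays $A^\circ$ of the regions $L'\times W$ and $L''\times W$. Then
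$$X_{uw}X_{vw}=A'_{uw}X_{vw}+z'_wA''_{vw}+z'_wz''_w .$$
Condition on the graph outside $L'$ for the first summand, and outside $L''$ for the second. In each case the other factor becomes fixed, so Lemma 4.1 and (6.4) give a contribution at most $CN$. Outside a negligible event, $|z'_wz''_w|\le p\log^2n/k$. By Lemma 2.1(b), the third summand contributes at most $C\eta^{-1}N\log^2n$.

For the constant term, the array $z=U(2p(1-p))$ is constant along rows and has entries bounded by $2p$. Write $\Theta=\Sigma_l\cdots\Sigma_1$, with $l\le R$. Then
$$\Theta z=Q_l\cdots Q_1z+\sum_{t=1}^l\Sigma_l\cdots\Sigma_{t+1}(\Sigma_t-Q_t)Q_{t-1}\cdots Q_1z .$$
The first term is constant along rows, so $\Pi_i$ annihilates it. The array $(\Sigma_t-Q_t)Q_{t-1}\cdots Q_1z$ has an independent random sign, times a coefficient at most $2p$, on each interchanged pair of cells. Let $Y'$ be an independent copy of $Y$. The conditional mean of $Y_e-Y_e'$ given its sign, with ties broken at random, is $\pm2p(1-p)$. Hence (6.4), applied to the matching of round $t$ and the later shuffles, bounds each of the $l$ terms by $CN$.

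Altogether $E\|\Delta\|_*\le C\delta\eta^{-1}N\log^3n$. The sum over the $bR$ insertions is at most $Cd^{-1/15}N\log^7n\le C\eta N$. This proves (6.1).

*Step 3: passing to $G$.* By Lemma 3.2 we may replace the shuffled lines in (6.1), at negligible cost, by lines which given $A$ are independent and uniform with the same sums. Generate these by resizing the lines of a copy of $G$ which is independent of $A$.

Now condition on $G$. We have $EJ=0$, and $\Pi_i$ annihilates arrays which are constant on lines. By Lemma 3.1, the conditional mean of the argument of $f$ is
$$\sum_i\Pi_i(\bar\kappa\,G^\circ).$$
Here each line has a multiplier $\bar\kappa\in[0,1]$ which depends only on its sum in $G$, and $1-\bar\kappa\le C\epsilon$ outside a negligible event.

Given their sums, the lines of $G^\circ$ are independent and centred. Replacing $\bar\kappa$ by 1 therefore costs at most $C\epsilon bN\le C\eta N$. By Jensen's inequality,
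$$Ef(X)\ge Ef\Big(\sum\Pi_iY\Big)-C\eta N .$$

Finally, average over the ordering of the vertices. The range of each $\Pi_i$ lies in that of $\Pi$, which is an irreducible representation of the symmetric group, of dimension $M-n$. By Schur's lemma the average of $\sum\Pi_i$ equals $\gamma\Pi$, where
$$\gamma=\frac{\sum_i(k-1)(\#W_i-1)}{M-n}=1-O(\eta).$$
One more application of Jensen's inequality gives $Ef(X)\ge Ef(Y)-C\eta N$. ∎

EXAMPLES. Write $\kappa_d=1+Cd^{-1/4}$.

(a) For all $n$ and $d$ in Theorem 1, all $|a_e|\le1$ and $v=p(1-p)\sum a_e^2>0$, Bennett's inequality holds in the form
$$P(\langle a,X\rangle\ge\kappa_dt)\le\exp\{t-(v+t)\log(1+t/v)\},\qquad t\ge0 .$$

(b) If $d/\log n\to\infty$ and $d\le(n-1)/2$, then with high probability all non-trivial eigenvalues of $A$ are at most $(2+o(1))\sqrt{d(1-p)}$ in absolute value. This recovers, in that range and by one argument, the upper bound of [1], [10], [17].

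(c) In the range of Theorem 2, with $n$ even, the expected maximum bisections of $A$ and $G$ differ by $O(nd^{9/20})=o(n\sqrt d)$. The same holds for minimum bisections. In [7] the comparison on this scale was made with $n\to\infty$ first and $d\to\infty$ afterwards.

(d) In the range of Theorem 2, take any sequence of seminorms with $N=E\|\Pi Y\|>0$. If $\|\Pi Y\|/N\to1$ in probability, then $\|X\|/N\to1$ in probability.

VERIFICATION. For (a), apply Theorem 1 to exponential functions.

For (b), regard the arrays as symmetric matrices with zero diagonal. Theorem 1.5 of [14] gives, in the operator norm,
$$(E\|Y\|^{2l})^{1/2l}\le2n^{1/2l}\sqrt{d(1-p)}+C\sqrt l\,n^{1/l}.$$
Apply Theorem 1 with $\log n\ll l\ll d$, and then Markov's inequality. The non-trivial eigenvalues of $A$ differ from eigenvalues of $X$ by $p$.

For (c), let $f(z)$ be the largest sum of $z$, or of $-z$, across a bisection, and let $\|z\|$ be the largest absolute value of such a sum. The array $Y-\Pi Y$ contributes the same centred amount to every bisection. Bernstein's inequality and a union bound give $E\|\Pi Y\|=O(n\sqrt d)$, and Theorem 2 applies.

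For (d), the convergence of $\|\Pi Y\|/N$ also holds in $L^1$, since its mean is 1. Theorem 1 gives $E(\|X\|-N)^+=o(N)$, and (1.2) gives $E\|X\|=N+o(N)$.

We have not determined the best rate in Theorem 1. We conjecture that it is $d^{-1/2}$, as Remark (2) after that theorem and Case 2 of its proof show for large $n$ and $d<n^{1/5}$.
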